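# The Limiting Suboptimality of Weighted A\* on Random Grids, and the Weights that Make It Slower than A\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* (wA\*) guarantees a solution within a factor $W$ of optimal, and in experiments it does far better. We determine how much better on $d$-dimensional grids with independent bounded integer edge costs or independently blocked edges. The search uses Manhattan distance and reopens states. The start recedes to distance $n$ in a fixed direction with no zero coordinate.

The solution is asymptotically optimal if and only if $W$ is at most the limiting ratio of the optimal cost to the start's heuristic value. Its expected suboptimality is asymptotically bounded by a constant independent of $W$. Under random tie-breaking the suboptimality converges, and we give a formula for the limit in terms of constants of the model.

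We also find a window of weights in which wA\*, averaged over starts, makes $\Theta(n^{d+1})$ expansions, against $O(n^d)$ for A\*. When edges have unit cost with probability above $2/3$, the window is nonempty and begins at $W=1$. Above the window, the post hoc $F$ bound of Holte et al. is asymptotically the best possible.

## 1 Introduction

A bounded suboptimal search algorithm may return any solution whose cost $C$ is within a prescribed factor of the optimal cost $C^*$. Weighted A\* (Pohl 1970) meets this requirement by ordering states by $g+Wh$, which ensures $C/C^*\le W$ when $h$ is admissible.

Holte, Majadas, Pozanco and Borrajo (2019) measured $C/C^*$ on hundreds of problems. They found that it is often 1 and grows very slowly with $W$. They also introduced a bound computed after the search, the $F$ bound, which became more accurate as $W$ grew. They traced the looseness of $W$ to four sources and saw no practical way to correct two of them. This leaves the underlying question open: what is $C/C^*$, as a function of $W$, on a typical large instance?

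We answer that question for random grids. Our first contribution (Section 4) is the exact weight at which wA\* stops being asymptotically optimal. We also bound its expected suboptimality independently of $W$ and, for random tie-breaking, give a formula for the limit of $C/C^*$.

Our second contribution (Section 5) concerns the price of that quality. As $W$ increases through two thresholds, the expected number of expansions for a random start has order $n^d$, then $n^{d+1}$, then $n$. We give a simple condition under which the middle range is nonempty.

Finally (Section 6), we compute the asymptotic error of the $F$ bound whenever the solution is not asymptotically optimal. We show that no post hoc bound improves on it above the second threshold. Proofs are in the appendices.

## 2 Preliminaries

The weight $W>1$ is fixed. The *value* of a state is $g+Wh$. Each iteration *selects* an open state of smallest value. If it is the goal, the search stops, and $C$ is its $g$-value. Otherwise the state is expanded, and every neighbour whose $g$-value improves goes on Open, even if it was closed. $T$ is the number of expansions, counting repeats.

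The *parent* of a selection is the expansion that set its $g$-value. The solution path is the chain of parents of the goal's selection. It repeats no state, because $g$ increases along the chain, whereas repeated expansions of one state have decreasing $g$-values.

An edge is *seen* once one of its ends has been expanded. Ties may be broken by any rule that uses only what the search has seen and independent random bits. A rule is *symmetric* if it picks a tied state uniformly at random, either from all of them or from those with smallest heuristic value.

$F$ is the largest value selected. If $g_{min}$ is the smallest $g$-value on Open at that iteration, the $F$ bound is

$$v_F=\frac{CW}{F+(W-1)g_{min}}\ \ge\ \frac{C}{C^*}.$$

## 3 Random Grid Setup

The states are $\mathbb Z^d$, $d\ge2$, with undirected nearest-neighbour edges. We write $|\cdot|$ for the $\ell_1$ norm, and "within $r$" refers to this norm. The goal is $0$ and $h(v)=|v|$. Edge costs are independent and identically distributed, in one of two ways.

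- In a **terrain grid** they take finitely many positive integer values. The smallest is 1 and the largest is $K\ge2$.
- In an **obstacle grid** they are 1 or $K=\infty$. The probability of cost 1 lies strictly between the bond percolation threshold and 1.

Paths use edges of finite cost and may repeat states. Let $D(u,v)$ be the cheapest cost of a path from $u$ to $v$. Let $\mathcal I$ be the unique infinite component, and $\theta=P(0\in\mathcal I)>0$. We write $\nu(t)$ for any bound that is $O(t^{-a})$ for every $a$. We use two known facts.

**(P1)** There is a norm $\mu\ge|\cdot|$, invariant under permutations and sign changes of coordinates, such that for every $\varepsilon>0$,
$$P\big(D(u,v)<\infty,\ |D(u,v)-\mu(u-v)|>\varepsilon|u-v|\big)\le\nu(|u-v|).$$

**(P2)** The probability that no state of $\mathcal I$ is within $r$ of $v$ is at most $\nu(r)$. So is the probability that $v\notin\mathcal I$ but $v$ is joined to a state at distance $r$.

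For obstacle grids these are Theorem 1.2 and inequalities (3) and (4) of Garet and Marchand (2007). For terrain grids (P2) is trivial. There (P1) follows from the shape theorem (Kesten 1986) and Talagrand's (1995) concentration inequality; see Auffinger, Damron and Hanson (2017). We also use Harris's inequality: events preserved by lowering costs are positively correlated.

The start $s$ has $|s|=n\to\infty$ and $s/n\to x$, where $x$ has no zero coordinate. By symmetry we take $x_1\ge\dots\ge x_d>0$. The theorems are conditional on the event $\mathcal E=\{s,0\in\mathcal I\}$, and "w.h.p." means with probability tending to 1. Put

$$\kappa=\mu(x),\qquad \omega_j=\mu(e_1+\dots+e_j)/j .$$

Thus $\kappa$ is the limit of $C^*/h(s)$. Convexity and symmetry give $1\le\omega_d\le\dots\le\omega_1$. They also give $\omega_j|z|\le\mu(z)\le\omega_1|z|$ when $z$ has at most $j$ nonzero coordinates.

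## 4 How Far is $C/C^*$ from $W$ on a Random Grid?

Average-case analyses of best-first search have mostly used trees (Karp and Pearl 1983; Aldous 1992; Pemantle 2009), where each state has only one path. Asai (2026) bounds the effort of greedy search on trees and digraphs with independent heuristic noise. We know of no published determination of wA\*'s suboptimality on a random lattice.

**Theorem 1.** *For every tie-breaking rule:*

*(a) If $W\le\kappa$, then $C/C^*\to1$ in probability.*

*(b) If $W>\kappa$, there is an $\eta>0$ such that w.h.p. $1+\eta\le C/C^*\le W/\kappa-\eta$.*

*(c) There is a constant $A$, depending only on $d$ and the cost distribution, such that $\limsup_n E[C/C^*]\le A$ for every $W$.*

Part (a) combines (P1) with the minimax property of best-first search (Dechter and Pearl 1985). The other parts require following the search itself.

For symmetric rules we can identify the limit. Let $x^\lambda$ have coordinates $\max(x_i-\lambda,0)$, and let $j(\lambda)$ be the number of them that are nonzero. Define

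$$\lambda^*=\min\{\lambda\ge0:\ \mu(x^\lambda)\ge W|x^\lambda|\}.$$

**Theorem 2.** *Fix a symmetric rule. For each $j$ with $\omega_j<W$ there is a constant $\gamma_j\in[\omega_j,W)$, depending on $W$ but not on $x$, such that in probability*

$$\frac{C}{C^*}\ \longrightarrow\ \frac{\Gamma(\lambda^*)+\mu(x^{\lambda^*})}{\mu(x)},\qquad\text{where }\ \Gamma(\lambda)=\int_0^\lambda j(t)\,\gamma_{j(t)}\,dt .$$

*Moreover $\gamma_d>\omega_d$ whenever $W>\omega_d$.*

The formula describes the search. It follows the curve $nx^\lambda$, reducing all nonzero coordinates at the same rate. While $j$ coordinates remain, it pays $\gamma_j$ per unit of $h$. Its mistakes are permanent as long as $Wh$ overestimates the remaining cost. Mistakes made after that point are repaired by reopening.

Like $\mu$, the constants $\gamma_j$ are not explicit in general. In a terrain grid with $W>K$ the search never backtracks, and $\gamma_j$ is the expected minimum of $j$ edge costs.

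## 5 When is wA\* Slower than A\*?

Raising $W$ is known to slow the search in some domains (Wilt and Ruml 2012). Reopening is very expensive on constructed examples (Martelli 1977) and is often costly in experiments (Sepetnitsky, Felner and Stern 2016). We show that it can change the exponent on typical instances with a consistent heuristic.

Write $T\asymp a_n$ if $E[T]=O(a_n)$ and w.h.p. $T\ge\eta a_n$ for some fixed $\eta>0$.

**Theorem 3.**

*(a) If $W<\omega_d$, then $T\asymp n^d$.*

*(b) If $\omega_d<W<\omega_1$, then $T\asymp n^{d+1}$ in each of two cases:*

1. *$W<\kappa$, with any tie-breaking rule;*
2. *the rule is symmetric, $x_1>x_2$, and $W$ is none of the $\omega_j$.*

*For any rule and any $W$ in this window, $E[T]$ averaged over all starts with $|s|=n$ is $\Theta(n^{d+1})$.*

*(c) If $W>\omega_1$, then $T\asymp n$.*

A\* expands each state at most once, so it makes $O(n^d)$ expansions in expectation. Part (b) is therefore a slowdown by a factor of order at least $n$. Part (c) is included to complete the picture; other algorithms are known to route in linear time on obstacle grids (Angel et al. 2008).

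In the window, values fall along diagonals but must rise along axes. The search first descends a diagonal, making order $n$ small mistakes, and then floods a region of order $n^d$ states. As its values rise it discovers the mistakes one at a time. Each discovery makes it expand the flooded region again.

**Proposition 4.** *Always $\omega_1>1$. If an edge has cost 1 with probability greater than $2/3$, then $\omega_d=1$.*

On such grids the slow window contains every weight slightly above 1. The geometry behind Proposition 4 is the known flat edge of the limit shape (Durrett and Liggett 1981; Marchand 2002).

## 6 How Accurate is the $F$ Bound?

Call a post hoc bound *valid* if it is computed from the run and is at least $C/C^*$ for every assignment of possible costs to the unseen edges.

**Theorem 5.** *For every tie-breaking rule:*

*(a) $F/C\to1$ in probability if and only if $W\le\kappa$.*

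*(b) If $W>\kappa$, then w.h.p. $v_F=(\kappa+o(1))\,C/C^*$.*

*(c) If $W>\omega_1$, then w.h.p. every valid post hoc bound is at least $(1-o(1))\,v_F$.*

By (a), $F$ is close to $C$ precisely when the solution is asymptotically optimal. Holte et al. score the $F$ bound by $\rho=\log(v_FC^*/C)/\log(WC^*/C)$, with smaller scores better. For $W>\kappa$, part (b) gives

$$\rho=\frac{\log\kappa}{\log(WC^*/C)}+o(1).$$

With Theorem 1(c), this is about $\log\kappa/\log W$ for large $W$. The score thus improves with $W$, as it did in their experiments. For $W>\omega_1$, part (c) shows that the remaining factor $\kappa$ cannot be removed.

## 7 Conclusions

On random grids, $W$ is a loose bound for two reasons. Weights up to $\kappa$ cause no asymptotic loss. For larger weights the loss comes from local mistakes whose expected cost per unit of progress is bounded independently of $W$. Repairing such mistakes through reopening can cost a factor $n$ in expansions.

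The results are asymptotic, and the constants in our lower bounds are very small when $W$ is near 1. We have not determined $T$ at the threshold weights or shown that $\omega_d<\omega_1$ for every cost distribution. We have not treated wA\* without reopening.

## Appendix A. The search regularly passes a point of no return

Harris's inequality gives $P(\mathcal E)\ge\theta^2$. We can therefore work with unconditional probabilities of events intersected with $\mathcal E$.

For $0\le j\le d$ let
$$h_j(z)=z_1+\dots+z_j+|z_{j+1}|+\dots+|z_d|.$$
The *$j$-search* is wA\* with heuristic $h_j$, run from $s$ with the same costs and random bits. The 0-search is the real one. Its *target* is the goal, and we put $\omega_0=\omega_1$. For $j\ge1$ there is no goal, and a path to the target means an infinite path on which $h_j\to-\infty$.

Two of these searches coincide until one of them selects a state with $z_i=0$ in a coordinate that they treat differently. The *level* of $z$ is $h_j(z)$. It changes by exactly 1 along each edge.

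The *$w$-rise* of a path from $v$ is the supremum, over its prefixes, of
$$\text{cost of the prefix}-w\,\big(h_j(v)-h_j(z)\big),$$
where $z$ is the end of the prefix. A path with $w$-rise 0 is *$w$-descending*. After its first state, such a path stays below the level of $v$. It stays within $wl$ of $v$ until it has gone down $l$ levels.

**Lemma 1.** *Fix $\varepsilon>0$ and a state $v$. Except with probability $\nu(r)$, every point within $2r$ of $v$ is within $\varepsilon r$ of $\mathcal I$, and $|D(y,z)-\mu(y-z)|\le\varepsilon r$ for all $y,z\in\mathcal I$ within $2r$ of $v$.*

*Proof:* Take $\varepsilon'$ much smaller than $\varepsilon$, and apply (P1), (P2) and a union bound within $3r$ of $v$. Every point there is within $\varepsilon'r$ of $\mathcal I$. The estimate of (P1) holds, with $\varepsilon'$, for all pairs in $\mathcal I$ at least $\varepsilon'r$ apart. A closer pair has a state of $\mathcal I$ at distance between $\varepsilon'r$ and $5\varepsilon'r$ from both, so its $D$-distance is $O(\varepsilon'r)$. ∎

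In particular $C^*/n$ has bounded moments, and w.h.p.
$$D(y,z)=\mu(y-z)+o(n)\quad\text{for all }y,z\in\mathcal I\text{ within }2n\text{ of }0.\tag{1}$$

**Lemma 2.** *Fix $w<w'$. Suppose that $j\ge1$ and $w\ge\omega_j$, or that $j=0$ and $\mu(v)\le w|v|$. Except with probability $\nu(t)$, uniformly in $v$, the following holds. If $v\in\mathcal I$, and also $0\in\mathcal I$ when $j=0$, then some path from $v$ to the target has $w'$-rise at most $t$.*

*Proof:* Let $q(r)$ be the point at distance $r$ from $v$ on the segment to $0$ if $j=0$, and on the ray in direction $-(e_1+\dots+e_j)$ otherwise. Then $h_j(q(r))=h_j(v)-r$ and $\mu(q(r)-q(r'))\le w|r-r'|$.

Put $r_i=\alpha t(1+\delta)^i$. Apply Lemma 1 with $\varepsilon=\delta^2$ at every radius $r_i$. The total failure probability is $\nu(t)$. Choose $z_i\in\mathcal I$ within $\delta^2r_i$ of $q(r_i)$. If $j=0$, stop with $z_i=0$ at the first $r_i\ge|v|$. Join $v,z_0,z_1,\dots$ by cheapest paths.

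The first leg costs $O(r_0)$. The leg leaving $z_i$ costs at most $w\delta r_i+O(\delta^2r_i)$. A state on that leg is thus reached at cost at most $O(r_0)+wr_i+O(\delta r_i)$, and lies within $O(\delta r_i)$ of $q(r_i)$. Its contribution to the rise is at most $O(r_0)-(w'-w-O(\delta))r_i$. Take $\delta$ and $\alpha$ small. ∎

Suppose $v$ is expanded with $g$-value $g_0$ and value $\varphi$. On a path from $v$, the *nominal* $g$-value of a state is $g_0$ plus the cost of the path up to it. This also defines its nominal value. The path is *falling* if all nominal values after $v$ are below $\varphi$.

The *episode* of this expansion is the run of consecutive selections following it whose values are below $\varphi$. Part (a) of the next lemma is the argument of Hart, Nilsson and Raphael (1968).

**Lemma 3.** *(a) Let $P$ be a finite path from $v$. Until its last state has been selected with at most its nominal $g$-value, every later selection has value at most the largest nominal value on $P$ after $v$.*

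*(b) Every selection in the episode descends from the expansion of $v$ along a falling path. It is therefore at some level $h_j(v)-l$ with $l\ge1$, has $g<g_0+Wl$, and lies within $Wl$ of $v$.*

*Proof:* (a) Consider the first state on $P$ not yet selected with at most its nominal $g$-value. Its predecessor has been, so it is open with at most that $g$-value.

(b) When $v$ is selected, all other open states have value at least $\varphi$. Hence the parent of a selection in the episode is either the expansion of $v$ or an earlier selection in the episode. ∎

In the real search, w.h.p., every expansion of a state $v$ with $|v|\le n$ satisfies
$$\text{all later values are at most }\ g(v)+\max\{W|v|,\mu(v)\}+o(n).\tag{2}$$
To see this, fix $\varepsilon$ and round $\mu(v)/|v|$ up to a multiple $w$ of $\varepsilon$. Apply Lemma 2 to all such $v$, with $w'=w+\varepsilon$ and $t=\sqrt n$. On the resulting path $0\le h(z)\le|v|+\sqrt n$, and the nominal value of $z$ is at most $g(v)+w'|v|+(W-w')h(z)+\sqrt n$. Now use Lemma 3(a).

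For the rest of this appendix fix $j$ and $\omega_j<w_1<w_2<W$. The start may be any state, and $n$ denotes its level. For $j\ge1$, the event $\mathcal E$ may be enlarged to $\{s\in\mathcal I\}$.

Let $Y$ be the infimum of the $W$-rises of paths from $s$ to the target. Lemma 2 gives $P(\mathcal E,\,Y>t)\le\nu(t)$. By Lemma 3(a) all values are at most $Wn+Y$. Thus
$$\text{every selection at level at least }n-l\text{ has }g\le Wl+Y.\tag{3}$$
There are only finitely many such selections, so on $\mathcal E$ every level down to the target is reached.

The *record* $v_k$ is the first selection at level $k\le n$. Let $B_k$ be the set of edges with both ends at level at most $k$. Let $\mathcal H_k$ be generated by the random bits and the costs outside $B_k$. The run up to the selection of $v_k$ is $\mathcal H_k$-measurable.

Level $k$ is a *cut* if the episode of $v_k$ contains all later selections. It is a *strong cut* if a $w_2$-descending path leads from $v_k$ to the target. By Lemma 3(a), all values after a strong cut are lower than its value by at least $W-w_2$, so a strong cut is a cut. Cuts are a weighted counterpart of the progress states of greedy search (Heusner, Keller and Helmert 2017).

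Let $k-G_k$ be the highest strong cut at or below level $k$. Level 0 counts as one when $j=0$.

**Lemma 4.** *There are $p>0$ and $J_0$ such that the following hold for $J\ge J_0$ and every state $v$, with $|v|\ge J$ if $j=0$. The bounds depend on $w_1$ and $w_2$ but not on $W$.*

*(a) With probability at least $p$, a $w_1$-descending path leads from $v$ to the target.*

*(b) Let $L$ be the event that $0$ is joined to level $h(v)$ inside $B_{h(v)}$ if $j=0$, and the sure event otherwise. With probability at most $\nu(J)$, $L$ holds and a $w_1$-descending path from $v$ goes down $J$ levels, but no $w_2$-descending path leads from $v$ to the target.*

*(c) $P(\mathcal E,\,G_k>t)\le\nu(t)$, uniformly in $k$ and $s$.*

*Proof:* (a) Choose $t$ so that Lemma 2, with $w=\omega_j$ and $w'=w_1$, fails with probability at most $\theta^2/2$. Put $J_0=\lceil t/(w_1-1)\rceil$. Fix $J_0$ downward steps from $v$, ending at $v'$.

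With probability at least $\theta^2/2$, a path with $w_1$-rise at most $t$ leads from $v'$ to the target. This event is positively correlated with the event that the $J_0$ steps all cost 1. When both occur, the joined path is $w_1$-descending.

(b) The first path reaches a state $z$ that is $J$ levels down and within $w_1J$ of $v$. Any path from $z$ to the target with $w_2$-rise at most $(w_2-w_1)J$ would complete a $w_2$-descending path. So $z\notin\mathcal I$, or $j=0$ and $0\notin\mathcal I$, or the conclusion of Lemma 2 fails at $z$. Apply (P2), Lemma 2 and a union bound over $z$.

(c) For $v$ at level $k$, the events in (a) and (b) depend only on $B_k$. Their bounds therefore hold for $v=v_k$ given $\mathcal H_k$. Whether a $w_1$-descending path from $v_k$ goes down $J$ levels is $\mathcal H_{k-J}$-measurable.

Take $J=\lfloor\sqrt t\rfloor$ and test the levels $k,k-J,\dots,k-(J-1)J$ in turn. If $j=0$ we may assume $k>t$. Since $\mathcal E$ implies $L$, the probability that $\mathcal E$ holds and none of these levels is a strong cut is at most $(1-p)^J+J\nu(J)$. ∎

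## Appendix B. The search makes mistakes at a positive rate

Let $j\ge2$ and $W>\omega_j$. Choose an integer $m$ with $(m-1)(W-1)>W+1$. In a terrain grid also require $(m-1)(W-1)>K$. Given $\mathcal H_k$, we prescribe a *pattern* of costs below $v=v_k$.

The edges from $v$ in directions $-e_1$ and $-e_2$ cost 1, and its other downward edges cost $K$. The search next selects one of the two cheap neighbours. Call its direction $a$, and call the other direction $b$.

- The *route* $R$ leaves $v$ by $m$ steps $a$, one step $\beta$, one step $a$ and $m$ steps $b$. Call its end $y$. In an obstacle grid $\beta=-b$. In a terrain grid $\beta$ is the downward step that the search chooses at $v+ma$ when all downward edges there cost $K$.
- The *shortcut* $Q$ goes from $v$ to $y$ by downward steps only. It takes its $b$ steps first, then $\beta$ if $\beta$ is parallel to neither $a$ nor $b$, and then its $a$ steps.
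- The edges of $Q$ and $R$ cost 1, except that $\beta$ costs $K$ in a terrain grid. All other edges at interior states of $R$ cost $K$.

Every interior state of $Q$ has either the $a$-coordinate of $v$ or the $b$-coordinate of $y$. No interior state of $R$ has either, so the prescription is consistent.

The choices $a$ and $\beta$ depend only on $\mathcal H_k$ and on costs prescribed before those choices. The pattern is therefore an $\mathcal H_k$-measurable prescription of boundedly many costs in $B_k\setminus B_{h_j(y)}$. It occurs with conditional probability at least some $p_0>0$.

When the pattern occurs, the search follows $R$. After the initial tie, each downward step of cost 1 creates the unique open state of smallest value. For the step $\beta$, let $\varphi$ be the value of $v$. That step gives value $\varphi-m(W-1)+K-W$ in a terrain grid, and $\varphi-m(W-1)+1+W$ in an obstacle grid. In both cases this is below the value $\varphi-(W-1)$ of $v+b$. It is also below the values of the other states generated before $v+ma$ was expanded.

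So $y$ is a record, at most $2m+2$ levels below $v$, and it is reached along $R$. The path $Q$ is falling and costs at least 1 less than $R$.

Call level $k$ a *trap* if the pattern occurs and the level of $y$ is a strong cut. Its *entry* is $v$ and its *exit* is $y$.

**Lemma 5.** *For each $\delta>0$ there is an $\eta>0$ such that any given interval of $\delta n$ levels in $[0,n]$ w.h.p. contains $\eta n$ traps with disjoint ranges of levels.*

*Proof:* Take $J=\lfloor\sqrt n\rfloor$. Let $X_k=1$ if $v_k$ does not exist, or if the pattern occurs and a $w_1$-descending path from $y$ goes down $J$ levels. Otherwise let $X_k=0$. Then $E[X_k\mid\mathcal H_k]\ge p_0p$, and $X_k$ is $\mathcal H_{k-J-2m-2}$-measurable.

Apply Azuma's inequality in each residue class modulo $J+2m+2$. W.h.p. at least a fraction $p_0p/2$ of the levels have $X_k=1$. By Lemma 4(b) and a union bound, w.h.p. all of them are traps. Discard the last $2m+2$ levels and keep every $(2m+3)$-th trap. ∎

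*Proof of Theorem 1(a).* By (1), and by (2) at $v=s$,
$$\kappa n-o(n)\le C^*\le C\le F\le\max\{W,\kappa\}\,n+o(n).\tag{4}$$
When $W\le\kappa$ the two ends agree up to $o(n)$. ∎

*Proof of Theorem 1(b).* Here $W>\kappa\ge\omega_d$. Choose $\delta>0$ so small that, for large $n$, all states $v$ within $(W+1)\delta n$ of $s$ have positive coordinates and $\mu(v)<W|v|$. By (3), w.h.p. the $d$-search stays in that ball until it selects the record $v$ at level $\lceil n-\delta n\rceil$. Until then it coincides with the real search.

By Lemma 5, both halves of this interval of levels contain $\Omega(n)$ traps. Each exit in the lower half reduces all later values by $W-w_2$. So the value of $v$ is $\Omega(n)$ below that of every exit in the upper half, and hence $\Omega(n)$ below $Wn$. By (2), the same holds for all later values of the real search.

It follows that $C\le Wn-\Omega(n)$. It also follows that the goal is selected in the episode of every upper exit. The solution path therefore contains the routes of all upper traps. Replacing these routes by their shortcuts gives $C^*\le C-\Omega(n)$. Finally, $C^*=\kappa n+o(n)$. ∎

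## Appendix C. The expected suboptimality is bounded independently of $W$

*Proof of Theorem 1(c).* Since $C/C^*\le W$, we may assume $W\ge\omega_1+3$. Take $j=0$, $w_1=\omega_1+1$ and $w_2=\omega_1+2$. Fix $J\ge J_0$ and $k>J$, and condition on $\mathcal H_k$.

Let $X$ be the set of states selected in the episode of $v=v_k$ before level $k-J$ is reached. We claim that $|X|=O(J^{3d})$ except with probability $\nu(J)$, uniformly in $W$.

Fix a coordinate $i$ with $|v_i|\ge2J(J^2+1)$. For $1\le a\le J^2$ put
$$M_a=\{z:\ h(z)\le k,\ |z_i|\le|v_i|-2Ja\}.$$
Let $u_a$ be the first selected state of $X$ in $M_a$, if there is one. By Lemma 3(b), its $i$-th coordinate has absolute value exactly $|v_i|-2Ja$. When it is selected, no edge inside $M_a$ has been seen.

Move $J$ steps from $u_a$ towards the hyperplane $z_i=0$, reaching $y_a$. Say that trial $a$ *succeeds* if a path from $u_a$ to $y_a$ is $w_1$-descending for the heuristic $|\cdot-y_a|$. It also succeeds if $u_a$ does not exist.

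Such a path stays within $J$ of $y_a$. It therefore uses only edges inside $M_a$, and none inside $M_{a+1}$. By Lemma 4(a), translated, each trial succeeds with probability at least $p$ given the earlier trials.

The path is also $w_1$-descending for $h$, because $h(u_a)-h(z)\ge J-|z-y_a|$. It ends below level $k-J$. After a success, Lemma 3 therefore places all later selections in $X$ at levels below that of $u_a$.

Hence, if $u_{J^2}$ exists, the successful $u_a$ have strictly decreasing levels, and fewer than $J$ trials succeed. This has probability $\nu(J)$.

Outside these $d$ events, every $z\in X$ has $|z_i|\ge|v_i|-2J(J^2+1)$ for all $i$. Since $h(z)\le h(v)$, each $|z_i|$ is within $O(J^3)$ of $|v_i|$. This proves the claim. For $k\le J$ the claim is immediate.

If $k$ is a strong cut, let $N_k$ count the distinct states expanded from $v_k$ until the next strong cut. Otherwise put $N_k=0$. The claim and Lemma 4(c) bound $E[N_k]$ uniformly in $k$ and $W$.

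The solution path passes through every strong cut and repeats no state. Its cost between consecutive strong cuts is therefore $O(N_k)$. By (3), its cost before the first is at most $WG_n+Y$. Thus $E[C]\le An+O_W(1)$, while $C^*\ge n$. ∎

## Appendix D. The cuts obey a law of large numbers

Assume a symmetric rule, $j\ge1$ and $W>\omega_j$. We use the regeneration method developed for random walks in random environments (Sznitman and Zerner 1999).

Let $Z_0,Z_1,\dots$ be the records at the cuts of the $j$-search. Let $U_t$ consist of the last $d-j$ coordinates of $Z_t$.

The episode of $v_k$ selects only states that had not been generated before. It depends only on $v_k$, the costs in $B_k$ and fresh random bits. Given that $k$ is a cut, an earlier level is a cut exactly when its episode contains $v_k$, which is determined by the past.

So, given the past up to a cut $Z_t$, the future is a fresh $j$-search from $Z_t$, conditioned on its start being a cut. By translation invariance, $U_t$ is a Markov chain. The law of the next increments of position and $g$-value depends only on $U_t$.

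The conditioning event has probability at least $p$. By Lemmas 3(b) and 4(c), these increments therefore have uniformly bounded moments of every order.

**Lemma 6.** *From $U_0=u$, the chain reaches $0$ at a positive time whose expectation is $O(1+|u|)$.*

*Proof:* There is nothing to prove if $j=d$. Write $\Delta$ for a one-step increment, with expectations conditional on the current state $v$. By symmetry, the first $j$ coordinates have a common mean increment, which we call $-q$.

We first show that for $i>j$ and $v_i>0$,
$$|E[\Delta Z_i]+q|\le\nu(v_i).\tag{5}$$
Let $h'$ be $h_j$ with $|z_i|$ replaced by $z_i$. Up to a permutation of coordinates this is $h_{j+1}$, and $W>\omega_{j+1}$. In the $h'$-search, coordinates $1$ and $i$ are symmetric.

Run both searches from $v$. Their first episodes coincide for the first $t=\lfloor v_i/(2W)\rfloor$ levels. Except with probability $\nu(t)$, either $v\notin\mathcal I$, or the $j$-search has a strong cut between 1 and $t$ levels below $v$.

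In the first case $v$ is a cut for neither search. The same is true in the second case if the common episode ends before that strong cut. Otherwise the strong cut is a cut for both searches, because $h'\le h_j$, with equality at that record. Then $v$ is a cut for both, and their next cuts agree.

The two increment laws therefore differ by $\nu(t)$ in total variation. The moment bounds and Cauchy–Schwarz give (5). The case $v_i<0$ follows by reflection.

Now put $S=|U|$ and $\Phi=\sum_{i>j}Z_i^2+S^2/j$. By (5),
$$E\Big[\Delta\sum_{i>j}Z_i^2\Big]=-2qS+O(1).$$
Each step lowers the level, so $-jq+E[\Delta S]\le-1$. Hence
$$E[\Delta(S^2)]\le2S(jq-1)+O(1),\qquad\text{and so}\qquad E[\Delta\Phi]\le-2S/j+O(1).$$
By concavity, $\sqrt\Phi$ has drift below a negative constant outside a finite set. By Foster's drift criterion (Meyn and Tweedie 1993), the chain reaches that set in expected time $O(1+|u|)$.

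From any state it can reach $0$ with positive probability. Prescribe a downward path of unit edges to a state whose last $d-j$ coordinates vanish, and give cost $K$ to the other downward edges leaving that path before its end. The search follows this path, and its end is a cut with probability at least $p$. Repeated attempts from the finite set prove the lemma. ∎

The cycles between visits of $U_t$ to $0$ are independent and identically distributed. Their level drops are integrable, by Lemma 6 and Wald's inequality. Define $\gamma_j$ as the mean increase of $g$ in a cycle divided by the mean level drop. Values strictly decrease from cut to cut, so $\gamma_j<W$. By symmetry, the mean displacement per level is $-(e_1+\dots+e_j)/j$.

Suppose a cut $Z$ at level $k$ has $|U|=o(n)$. By Lemma 6, w.h.p. the chain reaches $0$ within $o(n)$ levels. The law of large numbers and Lemma 3(b) then give, w.h.p. and uniformly over $l=O(n)$,
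$$v_{k-l}=Z-\tfrac lj(e_1+\dots+e_j)+o(n),\qquad g(v_{k-l})=g(Z)+\gamma_jl+o(n).\tag{6}$$
Comparing (6) with (1) gives $\gamma_j\ge\omega_j$.

**Lemma 7.** *Let $\bar\lambda<x_1$ and $W>\omega_{j(\bar\lambda)}$. W.h.p. the real search coincides with the $j(\bar\lambda)$-search down to level $\lfloor n|x^{\bar\lambda}|\rfloor$. Uniformly in $\lambda\le\bar\lambda$, its record at level $\lfloor n|x^\lambda|\rfloor$ is $nx^\lambda+o(n)$ and has $g$-value $n\Gamma(\lambda)+o(n)$.*

*Proof:* We use downward induction on $j$, from $d$ to $j(\bar\lambda)$. The claim is that the records of the $j$-search follow $nx^\lambda$ for $\lambda\le x_j$, with the stated $g$-values.

W.h.p. $Y$ and all the $G_k$ involved are at most $\sqrt n$. Every selection is then within $O(\sqrt n)$ of the latest record. For $j=d$, apply (6) from the first cut.

For $j<d$, the $j$-search coincides with the $(j+1)$-search until it selects a state with $z_{j+1}=0$. By induction, this does not happen before $\lambda=x_{j+1}-o(1)$. Take a deterministic level corresponding to such a $\lambda$. The first cut of the $j$-search below it has $|U|=o(n)$, so (6) applies from that cut.

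Finally, for $j=j(\bar\lambda)$, the first $j$ coordinates stay positive up to $\bar\lambda$. The real search therefore agrees with the $j$-search that far. ∎

*Proof of Theorem 2.* If $\lambda^*=0$, use Theorem 1(a). Otherwise take $0\le\lambda'<\lambda<\lambda^*$. Then $\mu(x^\lambda)<W|x^\lambda|$, so $W>\omega_{j(\lambda)}$ and Lemma 7 applies.

Let $v$ be the record at level $\lfloor n|x^\lambda|\rfloor$. By (2), all later values, including $C$, are at most
$$n\big(\Gamma(\lambda)+W|x^\lambda|\big)+o(n).$$

Let $u$ be a cut of the $j(\lambda)$-search within $o(n)$ levels of $n|x^{\lambda'}|$. Since every $\gamma_j<W$, the value of $u$ exceeds the displayed bound by $\Omega(n)$. Its episode in the real search therefore contains the goal. Hence
$$C\ge g(u)+D(u,0)=n\big(\Gamma(\lambda')+\mu(x^{\lambda'})\big)+o(n).$$

Let $\lambda',\lambda\uparrow\lambda^*$. The two bounds meet, since $W|x^{\lambda^*}|=\mu(x^{\lambda^*})$. Dividing by $C^*$ gives the formula.

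For $x=(1/d,\dots,1/d)$ and $W>\omega_d$, the limit is $\gamma_d/\omega_d$. It exceeds 1 by Theorem 1(b). ∎

## Appendix E. In the window, many states are expanded order $n$ times

**Lemma 8.** *Let $j\ge2$, $W>\omega_j$ and $\eta>0$. Let $I\subset[0,n]$ be an interval of at least $\eta n$ levels. Suppose that w.h.p. the real search coincides with the $j$-search down to the bottom of $I$. Suppose also that w.h.p. every record $v_k$, $k\in I$, has $\mu(v_k)\ge(W+\eta)k$ and has its first $j$ coordinates at least $\eta n$. Then w.h.p. $T=\Omega(n^{d+1})$.*

*Proof:* By Lemma 5, $I$ contains $N=\Omega(n)$ disjoint traps. Let their entries be $u_1,\dots,u_N$ and their exits $y_1,\dots,y_N$, in order of selection. Episodes and falling paths below refer to the real search.

**Step 1. The episode of each exit ends before the goal is selected.** Otherwise Lemma 3(b) would give $D(y_a,0)<W|y_a|$. This contradicts (1) and the hypothesis.

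**Step 2. Falling paths lead from $y_N$ to $\Omega(n^d)$ states.** Put $\delta=\eta/(2W)$. Follow the $w_2$-descending path from $y_N$ until it has gone down $\delta n$ levels, reaching $z_0\in\mathcal I$. It stays in the region where $h_j=h$. Its nominal value has fallen by at least $(W-w_2)\delta n$.

Continuing along a path of cost $c$ raises nominal values by at most $(W+1)c$. For a small fixed $\varepsilon>0$, a falling path therefore leads from $y_N$ to every state of
$$X=\{z:\ D(z_0,z)\le\varepsilon n\}.$$
By (1), $X$ contains all states of $\mathcal I$ within $\varepsilon n/(2\omega_1)$ of $z_0$. Partition $[-2n,2n]^d$ into a fixed, large number of cubes. By the ergodic theorem, w.h.p. $\mathcal I$ has density at least $\theta/2$ in each. So $|X|=\Omega(n^d)$.

**Step 3. Each $z\in X$ is expanded at least $N$ times.** Let $g_a(z)$ be $g(y_a)$ plus the least cost of a falling path from $y_a$ to $z$. Step 2 shows that $g_N(z)$ is finite.

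The entry $u_{a+1}$ is selected in the episode of $y_a$, so the search reaches it along a falling path. Continue that path along the shortcut of trap $a+1$, and then along a cheapest falling path from $y_{a+1}$ to $z$. The result is a falling path from $y_a$. Because the shortcut is cheaper than the route,
$$g_a(z)\le g_{a+1}(z)-1.$$

The state $z$ lies below the level of $y_N$, so it was not selected before $y_a$. By Step 1 and Lemma 3(a), it is expanded in the episode of $y_a$ with $g$-value at most $g_a(z)$. By Lemma 3(b), that $g$-value cannot be smaller. Thus $z$ is expanded with each of the $N$ distinct $g$-values $g_1(z),\dots,g_N(z)$. ∎

*Proof of Theorem 3.* Lemma 3(a), applied to an optimal path, shows that all values are at most $WC^*$. Expanded states therefore have $h\le C^*$ and $g\le WC^*$. No pair of a state and a $g$-value is selected twice, so $E[T]=O(n^{d+1})$, uniformly in $s$.

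**Part (a).** Put $Y_v=\sup_u\,(W|u-v|-D(u,v))$. Since $W<\omega_d$, (P1) gives $P(Y_v>t)\le\nu(t)$. Lemma 3(a), applied to a cheapest path from $s$ to $v$, shows that every selection of $v$ has $g\le D(s,v)+Y_v$. So $v$ is expanded at most $Y_v+1$ times, and only if $|v|\le C^*$. Summing over $v$, with Cauchy–Schwarz and the moment bounds on $C^*/n$, gives $E[T]=O(n^d)$.

Conversely, $W<\kappa$. For small $\varepsilon$, each $z$ with $D(s,z)\le\varepsilon n$ is reached by a path whose nominal values are at most $Wn+(W+1)\varepsilon n<C^*$. By Lemma 3(a), all these states are expanded. As in Step 2, there are $\Omega(n^d)$ of them.

**Part (b), Case 1.** By (3), Lemma 8 applies with $j=d$ and $I=[n-\delta n,n]$, for small $\delta$.

The directions with nonzero coordinates and $\kappa>W$ contain a compact set with nonempty interior in the unit sphere. Passing to convergent subsequences shows that the lower bound on $E[T]$ is uniform on that set. This proves the statement about the average over starts.

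**Part (b), Case 2.** We may assume $W\ge\kappa$, so $\mu(x^{\lambda^*})=W|x^{\lambda^*}|$. The vector $x^{x_2}$ is a nonzero multiple of $e_1$, and $W<\omega_1$. Hence $\lambda^*<x_2$ and $j=j(\lambda^*)\ge2$.

We have $\omega_j\le W$, so $\omega_j<W$ by hypothesis. For $\lambda^*<\lambda<x_j$, the triangle inequality gives
$$\mu(x^\lambda)-W|x^\lambda|\ge(\lambda-\lambda^*)\,j\,(W-\omega_j)>0.$$
By Lemma 7, Lemma 8 applies to the levels corresponding to a closed subinterval of $(\lambda^*,x_j)$.

**Part (c).** Clearly $T\ge n$. Use Appendix A with $j=0$. By Lemma 3(b), a strong cut at level $k$ is followed by $O((1+G_{k-1})^{d+1})$ expansions before the next one. By (3), there are $O((1+G_n+Y)^{d+1})$ expansions before the first. Summing with Lemma 4(c) gives $E[T]=O(n)$. ∎

*Proof of Proposition 4.* Let $c$ be an edge cost. Markov's inequality, summed over self-avoiding paths, gives for $\tau>0$
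$$P\big(D(0,ne_1)\le wn\big)\le\sum_{l\ge n}\Big(E[e^{-\tau c}]\,\big(e^{\tau w}+e^{-\tau w}+2d-2\big)\Big)^l.$$
For $w=1$, the base of the power tends to $P(c=1)<1$ as $\tau\to\infty$. It is therefore below 1 for some $\tau$ and some $w>1$. By (P1), $\omega_1\ge w$.

The oriented bond percolation threshold is at most $2/3$ (Liggett 1995). If $P(c=1)>2/3$, then with positive probability there are arbitrarily distant states $z$ with $D(0,z)=|z|$. By (P1) and the Borel–Cantelli lemma, $\omega_d=1$. ∎

## Appendix F. Above the window, the $F$ bound cannot be improved

*Proof of Theorem 5.* (a) If $W\le\kappa$, use (4). If $W>\kappa$, then $F\ge Wn$, whereas Appendix B gives $C\le Wn-\Omega(n)$.

(b) By (4), $F=Wn+o(n)$. For each small $\delta$, the proof of Theorem 1(b) shows that all values from level $\lceil n-\delta n\rceil$ onward are below $Wn$. All earlier selections have $g\le(W+1)\delta n$. So $g_{min}=o(n)$ at the iteration that selects $F$. Therefore
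$$v_F=(1+o(1))\,C/n=(\kappa+o(1))\,C/C^*.$$

(c) Give every unseen edge cost 1. This leaves the run unchanged and increases no cost. It suffices to find a path from $s$ to $0$ of cost $n+o(n)$ in the modified grid.

Put $r=\lceil n^{1/4}\rceil$ and $M=\lceil\sqrt n\rceil$. Consider the points
$$q_{ab}=(1-ar/n)\,s+br\,e_1,\qquad 0\le a\le n/r,\quad 1\le b\le M.$$
Call a point *dirty* if an expanded state is within $4r$ of it. Since $x$ is not parallel to $e_1$, each expanded state makes $O(1)$ points dirty. Some row $b$ therefore has $O(T/M)$ dirty points.

Fix a small $\varepsilon>0$. W.h.p. Lemma 1 holds at radius $r$ around every state within $2n$ of $0$. Choose $z_a\in\mathcal I$ within $\varepsilon r$ of $q_{ab}$.

If $q_{ab}$ is not dirty, a shortest lattice path from $z_a$ to $z_{a+1}$ uses only unseen edges. It costs at most $(1+2\varepsilon)r$. If $q_{ab}$ is dirty, use $D(z_a,z_{a+1})=O(r)$. By (1), joining $s$ and $0$ to the ends of the row costs $o(n)$.

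The total is at most $(1+2\varepsilon)n+O(Tr/M)+o(n)$. By Theorem 3(c), w.h.p. $Tr/M=o(n)$. Since $\varepsilon$ is arbitrary, every valid bound is at least $(1-o(1))C/n=(1-o(1))v_F$. ∎
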